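\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator*{\expec}{\mathbf E}
\newcommand{\prob}{\mathbb P}
\newcommand{\probq}{\mathbb Q}
\newcommand{\theory}{\mathcal O}
\newcommand{\risk}{\mathbf R}
\newcommand{\error}{\mathbf V}
\newcommand{\soft}{\mathbf F}
\newcommand{\hard}{\mathbf G}
\newcommand{\bx}{\mathbf x}
\newcommand{\slt}{\mathsf{SLT}}
\newcommand{\seq}{\mathsf{SEQ}}
\newcommand{\uni}{\mathsf{UNI}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{corD}{Corollary D$'$}
\newtheorem*{thmE}{Theorem E}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newtheorem*{defA}{Definition A}
\newtheorem*{defB}{Definition B}
\newtheorem*{defC}{Definition C}

\title{Falsifiable $\implies$ Learnable, by Following the Leader}
\author{Claude}
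\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Balduzzi's theorem that falsifiability bounds predictive risk in statistical learning and sequential prediction. The sequential case has rested on a minimax theorem, sequential symmetrization and covers by trees. We replace them with a comparison of two error minimizers and a count of error patterns. The proof exhibits the strategy, needs no topological assumptions, and lowers the constant from $\sqrt8$ to $\sqrt{2\ln2}$. Soft falsifiability is taken in the form used by the original proof; two examples show that the printed definition needs this correction.

\begin{quote}
\emph{The more a theory forbids, the better it is.} -- Karl Popper \cite{popper}.
\end{quote}
\end{abstract}

\setcounter{section}{-1}
\section{Introduction}

Why should a theory that fits noise badly be a good basis for prediction? Balduzzi \cite{balduzzi} answered with a chain of inequalities, his Theorem~D, between the predictive risk $\error_n$ of a theory and its soft and hard falsifiability:
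\[
\error_n\;\le\;1-\soft_n\;\le\;\sqrt{8\,(1-\hard_n)}.
\]
His proof translates $\soft_n$ and $\hard_n$ into Rademacher complexities and covering numbers, and then quotes the corresponding bounds from learning theory. Most of the work is in the quoted results.

Our main result is a direct proof of the chain. The only outside inequalities it uses are Jensen's and $\cosh r\le e^{r^2/2}$.

\setcounter{subsection}{-1}
\subsection{Non-technical overview}

Forecaster holds a theory, which is a set of predictors. Nature supplies data, either at random ($\slt$), adversarially ($\seq$), or by running a program ($\uni$).

\begin{enumerate}[A.]
\item \emph{The risk.} A \textbf{leader} on a list of data is a predictor in the theory with the fewest errors. Its error rate is the theory's risk.
\item \emph{Learnability.} The \textbf{predictive risk} is how far Forecaster falls behind the predictor that is best in hindsight.
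\item \emph{Falsifiability.} Label the inputs by tossing coins. \textbf{Soft} falsifiability measures how many errors the leader then makes. \textbf{Hard} falsifiability measures how unlikely it is to make none.
\item \emph{Falsifiable $\implies$ Learnable} ($\slt$, $\seq$). Against random data, Forecaster plays a leader on the sample. Against an adversary, Forecaster invents a future, labels it by coin tosses, and plays a leader on
\[
\big\{\text{the real past}\big\}+2\cdot\big\{\text{the invented future}\big\}.
\]
Before the game, the leader's expected error count on such a list is $n\soft_n$. After the game, it is the theory's error count on the real data. In each round it drops by at most the probability that Forecaster is right. Therefore
\[
n\soft_n\le\big\{\text{theory's errors}\big\}+\big\{\text{Forecaster's expected correct predictions}\big\},
\]
which is the first inequality of the chain.
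\item \emph{Falsifiable $\implies$ Learnable} ($\uni$). The analogous result for universal induction is a telescoping sum.
\end{enumerate}

\subsection{Outline of the paper and summary of the main contributions}

Section~\ref{s:tools} proves two lemmas. Sections~\ref{s:slt}--\ref{s:uni} treat the three scenarios, keeping the lettering of definitions and theorems from \cite{balduzzi}. The entire proof of Theorem~D consists of Lemmas~\ref{l:leader} and~\ref{l:count} and Propositions~\ref{p:slt} and~\ref{p:seq}.

The contributions are:
\begin{itemize}
\item A proof of the first inequality for sequential prediction with no minimax theorem and no symmetrization. Every expectation in it is a finite average.
\item One proof of the second inequality for both scenarios, with no covers. It gives a smaller constant, and allows a larger sequential hard falsifiability than the original.
\end{itemize}
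The statistical argument in Proposition~\ref{p:slt} is the classical one, rearranged to bypass Rademacher complexity. The argument for universal induction is standard and is included for completeness. We do not revisit the supplementary high-probability bounds, Theorem~D$''$ of \cite{balduzzi}.

One point about the statement requires care. The original proof identifies $1-\soft_n$ with twice the worst-case Rademacher complexity, and that is the quantity we use. The definition printed in \cite{balduzzi} differs from it, and makes the first inequality false. Section~\ref{s:compare} gives the details.

\subsection{Related work}

The sequential bounds quoted in \cite{balduzzi} are due to Rakhlin, Sridharan and Tewari \cite{rst,rst2}, building on \cite{aabr}. They apply a minimax theorem in each round, under compactness assumptions, and symmetrize the resulting martingale. Hanneke, Livni and Moran \cite{hlm} proved a minimax theorem that replaces compactness by a combinatorial condition. Recent work on related problems also passes through minimax theorems \cite{ab,cm}. An elementary backward induction is available when Forecaster may see the input and then choose any label \cite{cover,cbs}. It does not give Theorem~D, where Forecaster commits to a distribution on the theory first.

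The closest work is by Rakhlin, Shamir and Sridharan \cite{rss}. Our potential $W_k$ is their conditional sequential Rademacher complexity, up to sign and an additive constant. The idea of drawing a random path in a worst-case tree is also theirs \cite[Section~7.4]{rss}. Their general strategy then solves a zero-sum game in each round, and its analysis uses the minimax theorem and symmetrization. Our new step, Lemma~\ref{l:leader}, shows that there is no game to solve: any leader will do. The strategy is thus a case of following the perturbed leader \cite{hannan,kv}. The view of perturbed leaders as gradients of a potential \cite{alst} suggested the lemma.

The exponential moment in Lemma~\ref{l:count} is the one in Massart's finite class lemma \cite{massart}. The number of explained paths in a tree was studied in \cite{zc,bhaskar}. On a given tree it can be exponentially smaller than the covering number \cite{ggkm}, which is why we apply the count to reflected copies of the tree. The second sample in Proposition~\ref{p:slt} goes back to \cite{vc}; see \cite{bbl} for the usual argument.

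\subsection{Notation}

\begin{center}
\begin{tabular}{|l|l||l|l|}
\hline
theory & $\theory$ & risk & $\risk$\\
number of errors & $\ell$ & predictive risk & $\error$\\
least number of errors & $m$ & soft falsifiability & $\soft$\\
addition modulo 2 & $\oplus$ & hard falsifiability & $\hard$\\
\hline
\end{tabular}
\end{center}
We write $y_{<t}=(y_1,\dots,y_{t-1})$, and $\log$ for the logarithm to base 2.

\section{Leaders and coin-toss labels}\label{s:tools}

This section presents one tool for each inequality.

Let $X$ be a nonempty set, $Y=\{0,1\}$ and $Z=X\times Y$. A \emph{theory} is a nonempty set $\theory\subset Y^X$. The loss $\ell(f,z)$ of a predictor $f$ on $z=(x,y)$ is $1$ if $f(x)\ne y$ and $0$ otherwise. The \emph{flip} of $z$ is $\bar z=(x,1-y)$, so that $\ell(f,\bar z)=1-\ell(f,z)$.

For finite lists of data, write $S+T$ for concatenation and $2S$ for $S+S$. Let $\ell(f,S)$ be the total loss of $f$ on $S$, and put
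\[
m(S):=\min_{f\in\theory}\ell(f,S).
\]
A minimizer is a \emph{leader} on $S$. Leaders exist because losses are nonnegative integers.

\begin{lem}[two leaders]\label{l:leader}
If $g$ is a leader on $S$, then for every $z\in Z$,
\[
\frac{m(S+2z)+m(S+2\bar z)}{2}\;\le\; m(S+z)+1-\ell(g,z).
\]
\end{lem}

\begin{proof}
Let $f$ be a leader on $S+z$. Using $f$ on $S+2z$ and $g$ on $S+2\bar z$ bounds the left side by
\[
\frac{\ell(f,S)+\ell(g,S)}{2}+\ell(f,z)+\ell(g,\bar z).
\]
Since $\ell(g,S)\le\ell(f,S)$, this is at most $\ell(f,S+z)+\ell(g,\bar z)$, which is the right side.
\end{proof}

\begin{defn}[falsifiability on a tree]\label{d:tree}
A \textbf{tree} $\bx$ of depth $n$ is a tuple of maps $\bx_t:Y^{t-1}\to X$, for $1\le t\le n$. A string $y\in Y^n$ selects a path and labels it, producing the list
\[
\bx[y]:=\big((\bx_t(y_{<t}),\,y_t)\big)_{t=1}^n .
\]
A \textbf{sequence} in $X^n$ is a tree whose maps are constant. With $y$ uniform on $Y^n$ and $n\ge1$, let
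\[
\soft(\theory|\bx):=\frac2n\expec_y m(\bx[y]),
\qquad
\hard(\theory|\bx):=-\frac1n\log\prob_y\big[m(\bx[y])=0\big].
\]
\end{defn}

Both numbers lie in $[0,1]$, because a fixed predictor makes $n/2$ errors on average and makes none for exactly one $y$.

\begin{lem}[error patterns]\label{l:count}
Let $\mathcal C$ be the set of all sequences of length $n$, or of all trees of depth $n$. Let $\soft$ and $\hard$ be the infima of $\soft(\theory|\bx)$ and $\hard(\theory|\bx)$ over $\bx\in\mathcal C$. Then
\[
1-\soft\le\sqrt{2\ln2\,(1-\hard)}.
\]
\end{lem}

\begin{proof}
Fix $\bx\in\mathcal C$. For $\eta\in Y^n$, let $A_\eta$ be the event that some $f\in\theory$ errs on $\bx[y]$ at exactly the positions where $\eta_t=1$. The reflected tree $\bx^\eta_t(u):=\bx_t(u\oplus\eta_{<t})$ is again in $\mathcal C$, and $\bx^\eta[y\oplus\eta]$ is the list $\bx[y]$ flipped at those positions. So $A_\eta$ is the event $m(\bx^\eta[y\oplus\eta])=0$. As $y\oplus\eta$ is uniform, $\prob[A_\eta]\le2^{-n\hard}$.

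Write $M=m(\bx[y])$ and $r=1-\soft(\theory|\bx)$, so that $\expec[n-2M]=nr$. Every $y$ belongs to some $A_\eta$ with $|\eta|:=\sum_t\eta_t=M$. By Jensen's inequality,
\[
e^{nr^2}\le\expec e^{r(n-2M)}
\le\sum_{\eta}\prob[A_\eta]\,e^{r(n-2|\eta|)}
\le2^{-n\hard}(2\cosh r)^n
\le2^{n(1-\hard)}e^{nr^2/2}.
\]
Hence $r^2\le2\ln2\,(1-\hard)$ for every $\bx\in\mathcal C$.
\end{proof}

\section{Statistical learning}\label{s:slt}

\setcounter{subsection}{-1}
\subsection{Setup}

Nature draws a list $S$ of $n$ independent data from a distribution $\prob$ on $Z$. Forecaster applies a strategy $\psi:Z^n\to\theory$. As is implicit in \cite{balduzzi}, we assume in this section that losses are measurable and that leaders can be selected measurably.

\subsection{The risk ($\slt$)}

\begin{defA}[risk, $\slt$]
The \textbf{risk} of a predictor is $\risk_f(\prob):=\expec_{z\sim\prob}\ell(f,z)$. The risk of the theory is $\risk_\theory(\prob):=\inf_{f\in\theory}\risk_f(\prob)$.
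\end{defA}

\subsection{Learnability ($\slt$)}

\begin{defB}[predictive risk, $\slt$]
The \textbf{predictive risk} is
\[
\error_n^\slt(\theory):=\inf_\psi\sup_\prob\Big[\expec_{S\sim\prob^n}\risk_{\psi(S)}(\prob)-\risk_\theory(\prob)\Big].
\]
Call $\theory$ \textbf{learnable} when this tends to $0$ as $n\to\infty$.
\end{defB}

\subsection{Falsifiability ($\slt$)}

\begin{defC}[falsifiability, $\slt$]
\textbf{Soft} and \textbf{hard falsifiability} are
\[
\soft_n^\slt(\theory):=\inf_{\bx\in X^n}\soft(\theory|\bx),
\qquad
\hard_n^\slt(\theory):=\inf_{\bx\in X^n}\hard(\theory|\bx).
\]
Call $\theory$ \textbf{falsifiable} when either tends to $1$.
\end{defC}

\subsection{Falsifiable $\implies$ Learnable ($\slt$)}

\begin{thmD}[main theorem, $\slt$]
\[
\error_n^\slt(\theory)\le1-\soft_n^\slt(\theory)\le\sqrt{2\ln2\,\big(1-\hard_n^\slt(\theory)\big)}.
\]
\end{thmD}

\begin{proof}
Combine Proposition~\ref{p:slt} below with Lemma~\ref{l:count} for sequences.
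\end{proof}

\begin{corD}[$\slt$]
Every falsifiable theory is learnable.
\end{corD}

\subsection{Proofs ($\slt$)}

\begin{prop}[dealing two piles]\label{p:slt}
If $g$ is a leader on $S\sim\prob^n$, then
\[
\expec\risk_g(\prob)-\risk_\theory(\prob)\le1-\soft_n^\slt(\theory).
\]
\end{prop}

\begin{proof}
Let $T$ be an independent sample from $\prob^n$ with every label flipped. For each $t$, toss a coin to deal the $t$-th entries of $S$ and $T$ into two piles $A$ and $B$, one to each. Either pile, taken alone, consists of independent draws from $\prob$, each flipped with probability $\frac12$. Its labels are therefore fair coins independent of its inputs. Since $A+B$ is a rearrangement of $S+T$,
\[
n\soft_n^\slt(\theory)\le\expec\big[m(A)+m(B)\big]
\le\expec\big[\ell(g,S)+\ell(g,T)\big]
=\expec m(S)+n-n\expec\risk_g(\prob).
\]
Finally, $\expec m(S)\le\inf_{f\in\theory}\expec\ell(f,S)=n\risk_\theory(\prob)$.
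\end{proof}

\section{Sequential prediction}\label{s:seq}

\setcounter{subsection}{-1}
\subsection{Setup}

The game lasts $n$ rounds. In round $t$, Forecaster announces a distribution $\prob_t$ on $\theory$, Nature replies with $z_t\in Z$, and Forecaster pays $\ell(f_t,z_t)$ for a draw $f_t\sim\prob_t$. Both players see all earlier moves. Our strategy uses only finitely supported distributions, so $X$ and $\theory$ are arbitrary.

\subsection{The risk ($\seq$)}

\begin{defA}[risk, $\seq$]
The \textbf{risk} of the theory on $S\in Z^n$ is $\risk_\theory(S):=m(S)/n$.
\end{defA}

\subsection{Learnability ($\seq$)}

\begin{defB}[predictive risk, $\seq$]
The \textbf{predictive risk} is
\[
\error_n^\seq(\theory):=
\inf_{\prob_1}\sup_{z_1}\expec_{f_1\sim\prob_1}\cdots
\inf_{\prob_n}\sup_{z_n}\expec_{f_n\sim\prob_n}
\Big[\frac1n\sum_{t=1}^n\ell(f_t,z_t)-\risk_\theory(z_1,\dots,z_n)\Big].
\]
Call $\theory$ \textbf{learnable} when this tends to $0$.
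\end{defB}

Losses already paid are unaffected by later moves. Thus $n\error_n^\seq(\theory)=U_n(\emptyset)$, where
\[
U_0(S):=-m(S),\qquad
U_{k+1}(S):=\inf_\prob\sup_z\Big[\expec_{f\sim\prob}\ell(f,z)+U_k(S+z)\Big].
\]
The predictive risk is nonnegative, since Nature may repeat a single datum.

\subsection{Falsifiability ($\seq$)}

\begin{defC}[falsifiability, $\seq$]
With $\bx$ ranging over all trees of depth $n$, \textbf{soft} and \textbf{hard falsifiability} are
\[
\soft_n^\seq(\theory):=\inf_{\bx}\soft(\theory|\bx),
\qquad
\hard_n^\seq(\theory):=\inf_{\bx}\hard(\theory|\bx).
\]
Call $\theory$ \textbf{falsifiable} when either tends to $1$.
\end{defC}

\subsection{Falsifiable $\implies$ Learnable ($\seq$)}

\begin{thmD}[main theorem, $\seq$]
\[
\error_n^\seq(\theory)\le1-\soft_n^\seq(\theory)\le\sqrt{2\ln2\,\big(1-\hard_n^\seq(\theory)\big)}.
\]
\end{thmD}

\begin{proof}
Combine Proposition~\ref{p:seq} below with Lemma~\ref{l:count} for trees.
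\end{proof}

\begin{corD}[$\seq$]
Every falsifiable theory is learnable.
\end{corD}

\subsection{Proofs ($\seq$)}

For a list $S$, let
\[
W_k(S):=\min_{\bx\text{ of depth }k}\ \expec_{y}\,m\big(S+2\bx[y]\big),
\]
where $y$ is uniform on $Y^k$. The minimum is attained, because the averages are nonnegative integer multiples of $2^{-k}$. Note that $W_0(S)=m(S)$ and $W_n(\emptyset)=n\soft_n^\seq(\theory)$.

\begin{prop}[following the leader]\label{p:seq}
For all $k$ and $S$, we have $U_k(S)\le k-W_k(S)$. In particular, $\error_n^\seq(\theory)\le1-\soft_n^\seq(\theory)$.
\end{prop}

\begin{proof}
Equality holds for $k=0$. Assume the claim for $k$, and let $\bx$ attain $W_k(S)$. Forecaster draws $y\in Y^k$ uniformly and plays a leader $g_y$ on the list $S_y:=S+2\bx[y]$.

Let $z$ be any reply. Form a tree of depth $k+1$ with the input of $z$ at the root and with $\bx$ as both subtrees. Its first labeled datum is $z$ or $\bar z$ with equal probability. By Lemma~\ref{l:leader},
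\begin{equation}\label{e:step}
W_{k+1}(S)\le\expec_y\frac{m(S_y+2z)+m(S_y+2\bar z)}{2}
\le\expec_y m(S_y+z)+1-\expec_y\ell(g_y,z).
\end{equation}
This is the required estimate if $\bx$ also attains $W_k(S+z)$. In general a different tree $\bx'$ does, and we make the same comparison of two leaders with a separate tree for each. Let $f_y$ be a leader on $S'_y+z$, where $S'_y:=S+2\bx'[y]$. Below the root, attach $\bx'$ on the side labeled $z$ and $\bx$ on the side labeled $\bar z$. Using $f_y$ on the first side and $g_y$ on the second gives
\[
W_{k+1}(S)\le\expec_y\Big[\frac{\ell(f_y,S'_y)+\ell(g_y,S_y)}{2}+\ell(f_y,z)+\ell(g_y,\bar z)\Big].
\]
By the choice of $\bx$ we have $\expec_y\ell(g_y,S_y)=W_k(S)\le\expec_y\ell(f_y,S'_y)$. Therefore
\[
W_{k+1}(S)\le\expec_y\ell(f_y,S'_y+z)+\expec_y\ell(g_y,\bar z)
=W_k(S+z)+1-\expec_y\ell(g_y,z).
\]
Together with the induction hypothesis, this shows that for every $z$,
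\[
\expec_y\ell(g_y,z)+U_k(S+z)\le\expec_y\ell(g_y,z)+k-W_k(S+z)\le k+1-W_{k+1}(S).
\]
The distribution of $g_y$ does not depend on $z$, so $U_{k+1}(S)\le k+1-W_{k+1}(S)$.
\end{proof}

The special case \eqref{e:step} is only there for orientation; the general argument does not use it. That argument is the proof of Lemma~\ref{l:leader}, with the minimum taken over a tree together with one predictor for each of its paths.

\subsection{Comparison with the original definitions}\label{s:compare}

The proof is now complete. This subsection checks that it gives the theorem of \cite{balduzzi} at full strength. The predictive risks are identical and $2\ln2<8$, so only Definition~C needs discussion.

\paragraph{Hard falsifiability.}
Balduzzi assumes that the input sequence, or some path of the tree, consists of $n$ distinct points. His hard falsifiability on $\bx$ is then $1-\frac1n\log|Q|$, where
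\[
Q=\Big\{\big(f(\bx_t(\omega_{<t}))\big)_{t=1}^n\;:\;f\in\theory,\ \omega\in Y^n\Big\}.
\]
Ours is $1-\frac1n\log|Q_0|$, where $Q_0=\{y:m(\bx[y])=0\}$. Taking $\omega=y$ shows that $Q_0\subset Q$, with equality for sequences.

Allowing repeated points does not lower our infimum. To see this, read $\bx$ as a procedure that queries an unknown $f\in\theory$ at $n$ points, so that $Q_0$ is the set of possible answer strings. Simulate the procedure. Whenever it asks about a point already queried, give it the known answer and spend the query on a fresh point. The new answers determine the old ones, so $|Q_0|$ does not decrease. A sequence can be treated in this way so that it remains a sequence.

In both scenarios, then, our $\hard_n$ is at least the original one, and our bounds imply the bounds with the original $\hard_n$.

\paragraph{Soft falsifiability.}
Put $\zeta_t=2y_t-1$. Then $\ell(f,(x,y_t))=y_t-\zeta_tf(x)$, and so
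\[
1-\soft(\theory|\bx)=2\expec_y\max_{f\in\theory}\frac1n\sum_{t=1}^n\zeta_t\,f\big(\bx_t(y_{<t})\big).
\]
Since $f(x)=\ell(f,(x,0))$, this is the identity $\soft=1-2\,\mathsf{Radem}(\ell(\theory))$ with which both proofs of Theorem~D in \cite{balduzzi} begin. Our first inequality is thus the one those proofs establish.

The Rademacher bounds require that inputs may repeat, with a fresh coin each time, and that the same coins choose the path and label it. The printed definitions assume distinct inputs ($\slt$) and draw the path independently of the labels ($\seq$). Neither version satisfies the first inequality.

\begin{eg}[inputs must be allowed to repeat]
Let $X$ be infinite, and let $\theory$ consist of two predictors that differ only at a point $a$. On $n$ distinct inputs, $1-\soft(\theory|\bx)\le1/n$.

Now let Nature always present $a$, with labels of mean $\frac12\pm\delta$, where $\delta=1/(8\sqrt n)$. The relative entropy between the two laws of the sample is
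\[
D=2n\delta\ln\frac{1+2\delta}{1-2\delta}\le16n\delta^2=\frac14 .
\]
By Pinsker's inequality their total variation distance is at most $\sqrt{D/2}<\frac12$. Under one of the two laws, any given strategy therefore picks the worse predictor with probability at least $\frac14$, at a cost of $2\delta$. Hence $\error_n^\slt(\theory)\ge1/(16\sqrt n)$, which exceeds $1/n$ for $n>256$.
\end{eg}

\begin{eg}[labels must choose the path]\label{eg:words}
Let $n\ge2$ and $K=n4^n$. Let $X$ be the set of nonempty words of length at most $n$ over $K$ letters. For each word of length $n$, let $\theory$ contain the indicator of its set of prefixes.

In each round, Nature extends its previous input by one letter and assigns the label $1$. A predictor accepts at most one of the $K$ extensions, so Nature can choose one on which Forecaster is right with probability at most $1/K$. The final word gives a predictor with no errors. Hence $\error_n^\seq(\theory)\ge1-1/K$.

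However, no two distinct words receive all four labelings. If one is a prefix of the other, the longer cannot be accepted alone; otherwise they cannot both be accepted. A path of $n$ distinct points thus has a labeling with risk at least $1/n$. When path and labels are independent, this path and labeling occur with probability at least $4^{-n}$. The printed soft falsifiability is therefore at least $2/K$, and the first inequality would give $\error_n^\seq(\theory)\le1-2/K$.
\end{eg}

\section{Universal induction}\label{s:uni}

The third scenario needs neither lemma. We record the standard argument \cite{solomonoff,hutter}, which is also the one in \cite{balduzzi}.

\setcounter{subsection}{-1}
\subsection{Setup}

Fix a universal machine with a prefix-free set of programs, and let Nature's sequence $y$ be the output of one of them. For a finite or infinite string $u$, let $\probq(u)$ be the sum of $2^{-\mathrm{len}(p)}$ over programs $p$ whose output begins with $u$. This is the probability that a stream of fair bits begins with such a program, so $\probq(u)\le1$.

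\subsection{The risk ($\uni$)}

\begin{defA}[risk, $\uni$]
The \textbf{risk} $\risk_\psi(y)$ of a strategy $\psi$ is its expected total number of errors on $y$. The risk $\risk_{\theory^n}(y)$ is the least number of errors made by a program of length at most $n$. A missing symbol counts as an error.
\end{defA}

\subsection{Learnability ($\uni$)}

Solomonoff induction $\psi_{\mathsf{SOL}}$ predicts the bit $b$ at time $t$ with probability $\probq(y_{<t}b)/\probq(y_{<t})$.

\begin{defB}[predictive risk, $\uni$]
$\error^\uni(\psi|y):=\lim_{n\to\infty}\big[\risk_\psi(y)-\risk_{\theory^n}(y)\big]$.
\end{defB}

\subsection{Falsifiability ($\uni$)}

\begin{defC}[falsifiability, $\uni$]
Let $q_n$ be the fraction of $n$-bit strings that begin with a program making no error on $y$. Then $\hard^\uni(y):=\lim_{n\to\infty}(-\log q_n)$.
\end{defC}

A program of length $k\le n$ contributes $2^{-k}$ to $q_n$. Thus $\hard^\uni(y)=-\log\probq(y)$.

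\subsection{Falsifiable $\implies$ Learnable ($\uni$)}

\begin{thmE}[main theorem, $\uni$]
$\error^\uni(\psi_{\mathsf{SOL}}|y)=\risk_{\psi_{\mathsf{SOL}}}(y)\le\hard^\uni(y)$.
\end{thmE}

\begin{proof}
Some program outputs $y$, so $\risk_{\theory^n}(y)=0$ for large $n$, which gives the equality. Prediction $t$ is correct with probability $p_t=\probq(y_{\le t})/\probq(y_{<t})$. Every partial sum of the risk therefore satisfies
\[
\sum_{t\le N}(1-p_t)\le-\sum_{t\le N}\ln p_t=\ln\frac{\probq(\emptyset)}{\probq(y_{\le N})}\le-\ln\probq(y)\le\hard^\uni(y).\qedhere
\]
\end{proof}

\section{Discussion}

The experiment that measures soft falsifiability is to invent data, label it at random and fit the theory. Proposition~\ref{p:seq} shows that the same experiment, run alongside the real observations, is a prediction strategy. The factor $2$ in soft falsifiability was introduced as a normalization; here it is the weight of the invented data. The resulting bound cannot be improved by any constant factor in general, since the predictive risk in Example~\ref{eg:words} is arbitrarily close to $1$.

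The strategy also bears on a question in \cite{hlm}. Alon et al.\ \cite{alon} proved that a binary class of Littlestone dimension $d$ has sequential Rademacher complexity at most $C\sqrt{d/n}$, for an absolute constant $C$. Hanneke, Livni and Moran asked for a constructive proof of the resulting optimal regret bound. Given the complexity estimate, the strategy in Proposition~\ref{p:seq} has expected total regret at most $2C\sqrt{dn}$ and only plays members of the class. It is explicit apart from the choice of a minimizing tree and a leader. We make no claim that these can be found efficiently.

\end{document}
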